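# The Number of Strongly Knit Clusters and the Complexity of Finding One

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(\alpha,\beta)$-cluster is a set of vertices such that each member is adjacent to at least a $\beta$-fraction of the set and each nonmember to at most an $\alpha$-fraction. We prove three unconditional results for fixed $0<\alpha<\beta\le 1$.

First, an $n$-vertex graph has at most $\exp((1+o(1))\ln^2 n/2D)$ clusters, where $D$ is the binary relative entropy of $\beta$ from $\alpha$. For $\beta=1$ the constant in the exponent is sharp in the limit as $\alpha$ decreases to $0$ or to the reciprocal of a prime power. Second, an Erdős–Stone threshold holds for $\beta=1$. If $H$ is not complete, graphs with no induced $H$ can have $n^{\Omega(\log n)}$ clusters exactly when $\alpha>1/(\chi(\overline H)-1)$. Third, for rational $\alpha$ and $\beta$, deciding whether a cluster exists is LOGSNP-hard, and it is LOGSNP-complete for clusters of a given size at most $\log_2 n$.

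## 1. Introduction

Communities in a social network overlap, and some people belong to none. Mishra, Schreiber, Stanton, and Tarjan [Mishra et al. 08] proposed a definition that allows for both. It judges each set of vertices separately, asking that members be well connected to the set and that nonmembers be poorly connected to it.

Since these clusters do not partition the graph, they can far outnumber the vertices. Mishra et al. bounded their number when they are cliques and asked for a general bound. They also found clusters efficiently when $\alpha$ and $\beta$ are far apart and each cluster has a *champion*, a member with few outside neighbors.

Without those assumptions the problem is known to be quasi-polynomial. That description leaves three basic questions open. What quantity governs the exponent? Which networks can exhibit quasi-polynomial growth? And which familiar problem is clustering equivalent to? This paper addresses all three.

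### 1.1. Contributions

We begin with the exponent. Let
$$D(\beta\|\alpha)=\beta\ln\frac\beta\alpha+(1-\beta)\ln\frac{1-\beta}{1-\alpha}.$$
For every $\delta>0$, a deterministic algorithm lists all clusters in time $\exp((1+\delta)\ln^2n/2D(\beta\|\alpha))$ (Theorem 5.2). In the other direction, for each prime power $q$ and each $\alpha>1/q$ we construct graphs with $n^{(1/2-o(1))\log_q n}$ clusters that are cliques (Theorem 4.3). The two leading constants meet when $\beta=1$ and $\alpha\downarrow1/q$. Their ratio also tends to one when $1/\beta$ is an integer and $\alpha\downarrow0$.

Next we determine which hereditary graph classes can have $n^{\Omega(\log n)}$ $(\alpha,1)$-clusters. The answer depends on one integer: the largest $r$ such that the class contains every graph whose vertices can be split into $r$ cliques. The growth occurs when $\alpha>1/r$, and the number of clusters is $n^{o(\log n)}$ when $\alpha\le1/r$. For general $\beta$ we prove a necessary condition: the gap $\beta-\alpha$ must be less than $1-1/r$, where $r$ is now the coloring number of the class (Theorem 6.3).

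Finally, we consider finding a single cluster. For all rational $0<\alpha<\beta\le1$, deciding whether there is a cluster of size $s$ is equivalent to Hitting Set with budget $\Theta(s)$. It is therefore W[2]-complete in $s$, and LOGSNP-complete when $s\le\log_2n$. With no size given, the problem is LOGSNP-hard (Theorem 7.3). For $\beta=1$ and $\alpha\downarrow1/q$, the reduction also preserves the leading constant of the exponent (Corollary 7.4).

## 2. Related Work

Sampling gives an $n^{O(\log n/(\beta-\alpha)^2)}$ bound on the number of clusters and on the time to list them [Arora et al. 12, Balcan et al. 13]. Our algorithm uses their device of recovering a cluster exactly from a close approximation. It saves time by drawing each sample from a shrinking candidate set, as one does when enumerating cliques in a random graph. Balcan et al. also showed that a random graph has $n^{\Omega(\log n)}$ clusters in expectation when, for example, $(\alpha,\beta)=(0.99,1)$. Both they and Rubinstein interchange the letters $\alpha$ and $\beta$.

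The closest work on hardness is [Rubinstein 17]. Under the Exponential Time Hypothesis (ETH), it shows that time $n^{\log^{1-o(1)}n}$ is needed even to distinguish graphs with a very strong cluster from graphs with no weak one. We borrow two ideas from that paper: an error-correcting code keeps nonmembers away from a cluster, and heavily duplicated auxiliary vertices enforce constraints. Our reduction concerns exact thresholds, so it does not subsume Rubinstein's gap theorem. Instead it gives completeness for the class LOGSNP of [Papadimitriou and Yannakakis 96]. ETH can no longer be taken for granted (see [MIT Hardness Group 26]), and none of our theorems assumes it.

Our graphs use the symmetric-matrix identity behind the key distribution scheme of [Blom 85]. They may also be viewed as dense pieces of a symplectic polar graph.

For maximal cliques, the only hereditary obstruction to polynomial growth is the complement of a perfect matching [Balas and Yu 89]. The coloring number comes from the enumeration of hereditary classes [Alekseev 93, Bollobás and Thomason 97]. We know of no earlier connection between it and clustering. The entropy maximization in Section 6 is related to the conditioning argument of [Raghavendra and Tan 12] and to the passage to a spread subfamily in [Alweiss et al. 21].

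## 3. Preliminaries

### 3.1. Notation

Following [Mishra et al. 08], every vertex has a self-loop, so the neighborhood $\Gamma(v)$ contains $v$. Loops are ignored when we speak of graph classes. A class is *hereditary* if it is closed under induced subgraphs.

The parameters $0<\alpha<\beta\le1$ are fixed, and implicit constants may depend on them. They are rational whenever we discuss computation. Entropy $H$, mutual information $I$, and relative entropy $D$ use natural logarithms.

**Definition 3.1.** A nonempty set $C\subseteq V$ is an $(\alpha,\beta)$-*cluster* if $|\Gamma(v)\cap C|\ge\beta|C|$ for every $v\in C$ and $|\Gamma(u)\cap C|\le\alpha|C|$ for every $u\notin C$.

Let $N_{\mathcal G}(n;\alpha,\beta)$ be the largest number of clusters in a graph of the class $\mathcal G$ with at most $n$ vertices. We omit $\mathcal G$ when it is the class of all graphs.

Two distinct clusters of the same size $s$ satisfy
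$$|C'\setminus C|\ge(\beta-\alpha)s. \tag{3.1}$$
Indeed, a vertex of $C'\setminus C$ has at least $\beta s$ neighbors in $C'$ and at most $\alpha s$ in $C$. This is a case of [Mishra et al. 08, Proposition 4.1].

### 3.2. Results Used

We use Pinsker's inequality, the data-processing inequality, and the following standard facts.

*Tail bounds.* If $X$ is binomial with $k$ trials and success probability $p$, then $\Pr(X\le(p-\eta)k)\le e^{-2\eta^2k}$. If $p\le a<b$, then $\Pr(X\ge bk)\le e^{-kD(b\|a)}$.

*The Erdős–Stone theorem* [Erdős and Stone 46]. Fix $r$, $m$, and $\rho>1-1/r$. Every sufficiently large graph of edge density at least $\rho$ contains a complete $(r+1)$-partite subgraph with parts of size $m$.

*Graph limits* [Lovász 12]. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Every sequence of graphons has a subsequence that, after measure-preserving relabelings, converges in cut norm to a graphon. Integrals over rectangles then converge, and so does the induced density of each fixed graph.

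*Hitting Set.* The input is a family of subsets of a ground set and a budget $k$. The question is whether at most $k$ elements meet every set. The problem is W[2]-complete in $k$ [Downey and Fellows 99]. When $k$ is at most the binary logarithm of the input length, it is LOGSNP-complete under polynomial-time many-one reductions [Papadimitriou and Yannakakis 96, Flum et al. 06].

## 4. Graphs with Many Clusters

In this section we build the graphs behind all of our lower bounds. We first need a linear code.

**Lemma 4.1.** *For each $\alpha\in(0,1)$ there is a constant $K\ge1/\alpha$ with the following property. Let $q>1/\alpha$ be a prime power and let $s\ge Kd$. Then there are $p_1,\dots,p_s\in\mathbb F_q^d$, the first $d$ being the standard basis, such that every nonzero vector is orthogonal to at most $\alpha s$ of them. They can be found in time $q^{O(d)}s^{O(1)}$.*

**Proof.** Let $q_0=\lfloor1/\alpha\rfloor+1$ and fix a rational $\theta\in(1/q_0,\alpha)$. The ratio $D(\theta\|1/q)/\ln q$ is positive for $q\ge q_0$ and tends to $\theta$. Hence it is at least some $c>0$ depending only on $\alpha$. Choose $K$ so that $s\ge Kd$ implies $c(s-d)\ge d$ and $d\le(\alpha-\theta)s$.

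Pick $p_{d+1},\dots,p_s$ independently and uniformly. Call a nonzero vector bad if it is orthogonal to more than $\theta(s-d)$ of these. The expected number of bad vectors is at most $(q^d-1)q^{-c(s-d)}<1$. A choice with no bad vector works, because $d+\theta s\le\alpha s$.

To find such a choice, fix the $p_j$ one at a time, keeping the conditional expectation below one. That expectation is a sum of $q^d-1$ binomial tails and can be computed exactly. □

Let $\Delta\subseteq\mathbb Z_s$ satisfy $0\in\Delta=-\Delta$. The *base graph* $B_\Delta$ has vertices $(j,x)\in[s]\times\mathbb F_q^d$, and we call $j$ the *type* of the vertex. Vertices $(j,x)$ and $(i,y)$ are adjacent when
$$i-j\in\Delta\qquad\text{and}\qquad\langle x,p_i\rangle=\langle y,p_j\rangle.$$
For a symmetric $d\times d$ matrix $M$ over $\mathbb F_q$, put
$$C_M=\{(j,Mp_j):j\in[s]\}.$$

**Lemma 4.2.** *The sets $C_M$ are distinct. Each vertex of $C_M$ has exactly $|\Delta|$ neighbors in $C_M$, and every other vertex has at most $\alpha s$.*

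**Proof.** The vertices of the first $d$ types list the columns of $M$, so $C_M$ determines $M$. Since $M$ is symmetric, $\langle Mp_i,p_j\rangle=\langle Mp_j,p_i\rangle$. Thus $(j,x)$ is adjacent to $(i,Mp_i)$ exactly when $i-j\in\Delta$ and $\langle x-Mp_j,p_i\rangle=0$. The second condition always holds if $x=Mp_j$. Otherwise it holds for at most $\alpha s$ values of $i$. □

**Theorem 4.3.** *Let $m\ge1$ be an integer, let $q$ be a prime power, and let $1/(mq)<\alpha<1/m$. Then*
$$\ln N(n;\alpha,1/m)\ge(1-o(1))\frac{m\ln^2n}{2\ln q}.$$

**Proof.** Apply Lemma 4.1 with $m\alpha$ in place of $\alpha$ and with $s=\lceil Kd\rceil$. Take $m$ disjoint copies of $B_{\mathbb Z_s}$ and choose one set $C_M$ in each. The union has $ms$ vertices. Members have $s$ neighbors in it, and nonmembers have at most $m\alpha s$. This gives $q^{md(d+1)/2}$ clusters on $msq^d$ vertices. The largest $d$ with $msq^d\le n$ is $(1-o(1))\log_qn$. □

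## 5. Listing All Clusters

The algorithm maintains a set $X$ of candidates for membership in a cluster. In each round it guesses a few members and discards the candidates adjacent to too few of them. As $X$ shrinks, the guesses become cheaper.

Fix $0<\eta<(\beta-\alpha)/2$ small enough that $\alpha'=\alpha/(1-\eta)$ is less than $\beta'=\beta-2\eta$. Put
$$D'=D(\beta'\|\alpha'),\qquad k=\lceil\sqrt{\ln n}\,\rceil,\qquad\theta=3e^{-kD'},\qquad\xi=3e^{-2\eta^2k}.$$
We take $n$ large, so that $\theta<1$. For a target size $s\le n$, let $T$ be the least integer with $\theta^Tn\le\eta s$. Then $T=O(\sqrt{\ln n})$, and so $T\xi\le\eta$ for large $n$.

> **Algorithm 1.** For each $s\in[n]$, call Search$(V,0)$.
>
> Search$(X,t)$:
> 1. If $|X|>s+\theta^tn$, return.
> 2. If $t=T$, form the set $\{u\in V:|\Gamma(u)\cap X|\ge(\alpha+\beta)s/2\}$, output it if it is a cluster, and return.
> 3. For each $k$-tuple of vertices of $X$:
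>    - (a) Let $X'$ consist of the vertices of $X$ adjacent to at least $\beta'k$ entries of the tuple.
>    - (b) Call Search$(X',t+1)$.

**Lemma 5.1.** *Algorithm 1 outputs every cluster.*

**Proof.** Let $C$ be a cluster of size $s$. We show that for each $t\le T$, some call Search$(X,t)$ has
$$|X\setminus C|\le\theta^tn\qquad\text{and}\qquad|C\setminus X|\le t\xi s. \tag{5.1}$$
Such a call passes step 1. The claim holds for $t=0$.

Suppose it holds for some $t<T$, and draw the $k$ entries independently and uniformly from $C\cap X$. This set misses at most $\eta s$ vertices of $C$.

A member of $C$ is adjacent to a random entry with probability at least $\beta-\eta$, so it is discarded with probability at most $\xi/3$. A nonmember is adjacent with probability at most $\alpha'$, so it survives with probability at most $\theta/3$. By Markov's inequality, each half of (5.1) fails for $X'$ and $t+1$ with probability at most $1/3$. Hence some tuple preserves both.

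At $t=T$, both set differences have size at most $\eta s$. Members then have at least $(\beta-\eta)s$ neighbors in $X$, and nonmembers have at most $(\alpha+\eta)s$. Step 2 outputs $C$. □

**Theorem 5.2.** *For every $\delta>0$ and all sufficiently large $n$, the $(\alpha,\beta)$-clusters of an $n$-vertex graph can be listed deterministically in time*
$$\exp\left((1+\delta)\frac{\ln^2n}{2D(\beta\|\alpha)}\right).$$
*The same expression bounds $N(n;\alpha,\beta)$.*

**Proof.** Put $A=\ln(2n/\eta)$ and $b=\ln(1/\theta)=kD'-\ln3$. For $t<T$ we have $s<\theta^tn/\eta$, so a call that reaches step 3 has $|X|\le e^{A-tb}$. The logarithm of the number of calls at any one depth is therefore at most
$$k\sum_{t\ge0}\max(A-tb,0)\le kA+\frac{kA^2}{2b}=(1+o(1))\frac{\ln^2n}{2D'}.$$
Summing over depths and sizes, performing each call, and removing duplicates cost polynomial factors. Since $D'\to D(\beta\|\alpha)$ as $\eta\to0$, a small enough $\eta$ gives the stated bound. Each call outputs at most one set, so the bound on $N$ holds for real parameters too. □

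**Corollary 5.3.** *Let $c(\alpha,\beta)$ be either the upper or the lower limit of $\ln N(n;\alpha,\beta)/\ln^2n$. For every prime power $q$ and every integer $m\ge1$,*
$$\lim_{\alpha\downarrow1/q}c(\alpha,1)=\frac1{2\ln q},\qquad\qquad c(\alpha,1/m)\sim\frac{m}{2\ln(1/\alpha)}\quad(\alpha\downarrow0).$$

**Proof.** Combine Theorems 4.3 and 5.2. For the first statement, note that $D(1\|\alpha)=\ln(1/\alpha)$. For the second, note that $D(1/m\|\alpha)\sim\ln(1/\alpha)/m$, and take $q$ to be a power of two in $(1/(m\alpha),2/(m\alpha)]$. □

In particular, no listing algorithm can improve the factor $1/2$ in Theorem 5.2 for all $\alpha$ and $\beta$, because the output can be that long.

## 6. Networks with a Forbidden Pattern

We now ask which hereditary classes allow $n^{\Omega(\log n)}$ clusters. From a large family of clusters we extract a random cluster about which a few bits of side information reveal almost nothing. The graph, viewed through the members of this cluster, then has a limit in which many pairs have edge probability strictly between zero and one. Those pairs supply the induced subgraphs.

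### 6.1. A Well-Spread Random Cluster

**Lemma 6.1.** *Let $\mathcal F$ be a nonempty family of $s$-subsets of an $n$-set, and let $\lambda>0$. There is a random $C\in\mathcal F$ with $H(C)\ge\ln|\mathcal F|-(\ln n)/\lambda$ that has the following property. If $v$ is uniform in $C$, and $Z$ is a finite random variable independent of $v$ given $C$, then*
$$I(v;Z)\le\lambda H(Z). \tag{6.1}$$

**Proof.** Choose the law of $C$ to maximize $\lambda H(C)-H(v)$. Comparison with the uniform law on $\mathcal F$ gives the bound on $H(C)$.

The law of $C$ given any value of $Z$ is also a competitor, and under it $v$ is still uniform in $C$. Averaging over $Z$ gives
$$\lambda H(C\mid Z)-H(v\mid Z)\le\lambda H(C)-H(v).$$
Thus $I(v;Z)\le\lambda I(C;Z)\le\lambda H(Z)$. □

### 6.2. The Limit

**Lemma 6.2.** *Let $\mathcal G$ be hereditary, and suppose that $\ln N_{\mathcal G}(n;\alpha,\beta)$ is not $o(\ln^2n)$. Then there is a graphon $W$ such that:*

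1. *every graph of positive induced density in $W$ belongs to $\mathcal G$;*
2. *the set $\{0<W<1\}$ has measure strictly greater than $\beta-\alpha$;*
3. *if $\beta=1$, then $W>0$ almost everywhere.*

**Proof.** There are only $n$ possible cluster sizes. So for some $c>0$ and infinitely many $n$, a graph in $\mathcal G$ with at most $n$ vertices has a family $\mathcal F$ of clusters of one size $s$ with $\ln|\mathcal F|\ge c\ln^2n$. All limits below are taken along this sequence.

Apply Lemma 6.1 with $\lambda=B/\ln n$, where $B=4/c$. Then $H(C)\ge\frac34\ln|\mathcal F|$. If some cluster has probability $p$, then $H(C)\le\ln2+(1-p)\ln|\mathcal F|$. Hence for large $n$ every cluster has probability at most $1/2$.

Let $v_1,v_2$ be independent uniform samples from the same random cluster $C$. Write $\tau$ for their joint law, $\mu$ for their common marginal, and $\sigma=\mu\times\mu$. Taking $Z=v_2$ in (6.1) gives
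$$D(\tau\|\sigma)=I(v_1;v_2)\le B. \tag{6.2}$$

*Step 1: heavy and light vertices.* Let $\pi(u)=\Pr(u\in C)=s\mu(u)$, and ignore vertices with $\pi(u)=0$. Let $\mu_u$ be the law of $v_1$ given $u\in C$. Since all clusters in $\mathcal F$ have size $s$, this is also the law of $v_1$ given $v_2=u$.

By the definition of a cluster, $\mu_u(\Gamma(u))\ge\beta$ and
$$\mu(\Gamma(u))\le\pi(u)\mu_u(\Gamma(u))+(1-\pi(u))\alpha.$$
It follows that
$$\mu_u(\Gamma(u))-\mu(\Gamma(u))\ge(1-\pi(u))(\beta-\alpha). \tag{6.3}$$

Call $u$ *heavy* if $\pi(u)\ge\sqrt\lambda$, and *light* otherwise. Applying (6.1) to the indicator of $u\in C$ gives $\pi(u)D(\mu_u\|\mu)\le\lambda\ln2$. By Pinsker's inequality, $\mu_u$ and $\mu$ are at total variation distance $o(1)$, uniformly over heavy $u$. This has two consequences.

- (i) The laws $\tau$ and $\sigma$ differ by $o(1)$ on any set of pairs whose second coordinates are heavy. By symmetry, the same holds for first coordinates.
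- (ii) By (6.3), $\pi(u)=1-o(1)$ uniformly over heavy $u$.

Let $\Lambda$ be the set of light vertices and put $a=\mu(\Lambda)$. An independent copy $C'$ of $C$ differs from $C$ with probability at least $1/2$. So (3.1) gives
$$\sum_u\mu(u)(1-\pi(u))=\frac{\mathbb E|C'\setminus C|}{s}\ge\frac{\beta-\alpha}2.$$
By (ii), heavy vertices contribute $o(1)$ to this sum. Passing to a subsequence, we may therefore assume that $a\to a_0>0$.

Let $E$ be the set of ordered adjacent pairs, including loops. Sum (6.3) over light $u$ with weights $\mu(u)$, and use (i) to remove the pairs whose other coordinate is heavy. We obtain
$$\tau(E\cap\Lambda^2)-\sigma(E\cap\Lambda^2)\ge a_0(\beta-\alpha)-o(1). \tag{6.4}$$
In the same way, (i) gives $\tau(\Lambda^2)\to a_0^2$.

*Step 2: the graphon.* Partition $[0,1]$ into sets $J_u$ of measure $\mu(u)/a$, one for each $u\in\Lambda$. Define $W_n$ on $J_u\times J_v$ to be $1$ if $u$ and $v$ are adjacent and $0$ otherwise. After passing to a subsequence and relabeling, $W_n$ converges in cut norm to a graphon $W$.

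Each $J_u$ has measure at most $\sqrt\lambda/a\to0$. Thus a fixed number of random points fall into distinct sets $J_u$ with probability tending to one. A graph of positive induced density in $W$ is therefore an induced subgraph of a graph in our sequence. This proves assertion 1. We also have
$$\sigma(E\cap\Lambda^2)\to a_0^2\int W. \tag{6.5}$$

*Step 3: edges inside a cluster avoid the zeros of $W$.* Writing $|\cdot|$ for Lebesgue measure, we claim that
$$\limsup\tau(E\cap\Lambda^2)\le a_0^2\,|\{W>0\}|. \tag{6.6}$$

Fix $0<\gamma<1/2$. For some $L$ there is a union $\Omega$ of cells of the $L\times L$ grid whose symmetric difference with $\{W=0\}$ has measure at most $\gamma$.

If $v_i$ is light, give it an independent uniform point $x_i\in J_{v_i}$. Extend $\tau$ and $\sigma$ to include these points, which does not change (6.2). We regard $\Omega$ as the event that both vertices are light and $(x_1,x_2)\in\Omega$.

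Let $Z_i$ record the grid interval containing $x_i$, or the fact that $v_i$ is heavy. By data processing and (6.1),
$$I(Z_1;Z_2)\le I(v_1;Z_2)\le\lambda\ln(L+1)\to0.$$
The event $\Omega$ is determined by $(Z_1,Z_2)$. So Pinsker's inequality gives $\tau(\Omega)\to a_0^2|\Omega|$.

On the other hand, $\int_\Omega W\le\gamma$, so $\sigma(E\cap\Omega)\le2\gamma$ for large $n$. Every event $A$ satisfies $\tau(A)\ln(1/\sigma(A))\le D(\tau\|\sigma)+\ln2$, by data processing applied to its indicator. Hence (6.2) gives
$$\tau(E\cap\Omega)\le\frac{B+\ln2}{\ln(1/(2\gamma))}.$$
Finally, $\tau(E\cap\Lambda^2)\le\tau(\Lambda^2)-\tau(\Omega)+\tau(E\cap\Omega)$. Letting $n\to\infty$ and then $\gamma\to0$ proves (6.6).

*Step 4: conclusion.* By (6.4), (6.5), and (6.6),
$$\int_{\{0<W<1\}}(1-W)=|\{W>0\}|-\int W\ge\frac{\beta-\alpha}{a_0}\ge\beta-\alpha.$$
The integrand is strictly less than one, which proves assertion 2.

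If $\beta=1$, then $v_1$ and $v_2$ are always adjacent. Thus $\tau(E\cap\Lambda^2)=\tau(\Lambda^2)\to a_0^2$, and (6.6) gives assertion 3. □

### 6.3. The Threshold

Let $\mathcal H(i,j)$ be the class of graphs whose vertices can be split into $i$ cliques and $j$ independent sets, some possibly empty. The *coloring number* of a hereditary class $\mathcal G$ is the largest value of $i+j$ with $\mathcal H(i,j)\subseteq\mathcal G$.

**Theorem 6.3.** *Let $\mathcal G$ be hereditary and let $r\ge1$ be an integer.*

1. *If $\mathcal H(r,0)\subseteq\mathcal G$ and $\alpha>1/r$, then $N_{\mathcal G}(n;\alpha,1)=n^{\Theta(\log n)}$.*
2. *If $\mathcal H(r+1,0)\not\subseteq\mathcal G$ and $\alpha\le1/r$, then $N_{\mathcal G}(n;\alpha,1)\le n^{o(\log n)}$.*
3. *If $\mathcal G$ has coloring number at most $r$ and $\beta-\alpha\ge1-1/r$, then $N_{\mathcal G}(n;\alpha,\beta)\le n^{o(\log n)}$.*

**Proof.** For part 1, apply Lemma 4.1 with $\alpha-1/r$ in place of $\alpha$, a fixed admissible $q$, and $s=O(d)$ divisible by $r$. Split the types of $B_{\mathbb Z_s}$ into $r$ equal groups, and join all vertices whose types lie in the same group. The resulting graph lies in $\mathcal H(r,0)$.

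Each $C_M$ is still a clique, and a nonmember has at most $s/r+(\alpha-1/r)s=\alpha s$ neighbors in it. This gives $q^{d(d+1)/2}$ clusters on $sq^d$ vertices. Theorem 5.2 supplies the upper bound.

Suppose now that the conclusion of part 2 or part 3 fails, and take $W$ from Lemma 6.2. Call a pair of points *free* if $0<W<1$ on it. In both cases the free pairs have measure $\rho>1-1/r$.

Among any number of independent uniform points, the free pairs have density at least $\rho$ with positive probability. Fix $m$. By the Erdős–Stone theorem, there is a set of positive measure of configurations consisting of $r+1$ groups of $m$ points, with every pair from different groups free. On those pairs, any choice of edges and nonedges has positive probability.

In part 2, $W>0$ almost everywhere, so each group can also be made a clique. Every graph consisting of $r+1$ cliques of size $m$, with arbitrary edges between them, thus has positive induced density in $W$ and lies in $\mathcal G$. Since $m$ is arbitrary, $\mathcal H(r+1,0)\subseteq\mathcal G$, a contradiction.

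In part 3, start with larger groups and apply Ramsey's theorem. Each group then contains $m$ points on whose pairs $W$ is always positive or always zero. These points can be made a clique or an independent set, respectively. There are finitely many outcomes, so one of them occurs on a set of positive measure. Let $i(m)$ be its number of cliques. Some value $i$ recurs for arbitrarily large $m$. Then $\mathcal H(i,r+1-i)\subseteq\mathcal G$, again a contradiction. □

The gap condition in part 3 cannot be weakened in terms of the coloring number alone. The class $\mathcal H(r,0)$ has coloring number $r$, and part 1 applies to it for every gap below $1-1/r$.

**Corollary 6.4.** *Let $H$ be a graph that is not complete, and put $r=\chi(\overline H)-1$. The maximum number of $(\alpha,1)$-clusters in a graph with at most $n$ vertices and no induced $H$ is $n^{\Theta(\log n)}$ if $\alpha>1/r$, and $n^{o(\log n)}$ if $\alpha\le1/r$.*

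**Proof.** The vertices of $H$ can be split into $r+1$ cliques but not into $r$. So the class contains $\mathcal H(r,0)$ and does not contain $\mathcal H(r+1,0)$. □

## 7. Finding a Single Cluster

### 7.1. From Constraints to Clusters

A *constraint system* has variables $z_1,\dots,z_k$, where $z_i$ ranges over a nonempty finite set $\Sigma_i$. Each of its $R$ constraints is a tuple $(T_1,\dots,T_k)$ with $T_i\subseteq\Sigma_i$. The constraint is satisfied if $z_i\in T_i$ for some $i$.

**Lemma 7.1.** *Let $q>1/\alpha$ be a prime power and let $d\ge k$. Suppose that $|\Sigma_i|\le q^{d-i+1}$ for every $i$. In time polynomial in $q^d$ and $R$, one can construct an integer $s=O(d)$ and a graph $G$ with $q^d(R+d+1)^{O(1)}$ vertices such that:*

1. *every $(\alpha,\beta)$-cluster of $G$ has size $s$;*
2. *$G$ has an $(\alpha,\beta)$-cluster if and only if the system is satisfiable.*

**Proof.** Put $h=\lfloor1/(\beta-\alpha)\rfloor$. Choose an even $s=O(d)$ with $s\ge Kd$ such that $\alpha s$ is an integer at least $h$ and $\beta s$ is an even integer. Then $k\le\alpha s\le s-1$. We use the base graph $B_\Delta$ with
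$$\Delta=\{0,s/2\}\cup\{\pm1,\dots,\pm(\beta s/2-1)\},$$
so that $|\Delta|=\beta s$.

For $i\le k$, fix a surjection $\psi_i:\mathbb F_q^{d-i+1}\to\Sigma_i$. The *value* of the vertex $(i,x)$ is $\psi_i(x_i,\dots,x_d)$. The entries of a symmetric matrix on and below the diagonal can be chosen freely. Hence every assignment is the list of values in some $C_M$.

*Guards.* The following sets of base vertices are called *guarded*.

- (a) For each set of $h$ types, all vertices of those types.
- (b) For each cyclic interval $J$ of $\alpha s-1$ types and each type $j\notin J$, all vertices with type in $J\cup\{j\}$.
- (c) For each constraint $(T_1,\dots,T_k)$, all vertices of types $k+1,\dots,\alpha s+1$, together with the vertices of each type $i\le k$ whose value is not in $T_i$.

There are $g\le s^h+s^2+R$ guarded sets.

We add $h+1$ layers of new vertices, called *guards*. Let $n_0=sq^d$, and let $n_\ell$ be the number of vertices once layer $\ell$ has been added. For each guarded set, layer $\ell$ contains
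$$w_\ell=\lceil(n_{\ell-1}+2)/\beta\rceil$$
copies of a guard whose neighbors in the base graph are exactly that set. Guards in different layers are adjacent, and distinct guards in the same layer are not. The resulting graph $G$ has $O(sq^dg^{h+1})$ vertices.

*A solution gives a cluster.* Suppose that the values of $C_M$ satisfy the system. By Lemma 4.2, only the guards remain to be checked. The three kinds have, respectively, $h$, $\alpha s$, and $\alpha s+1-|\{i:z_i\in T_i\}|$ neighbors in $C_M$. Each number is at most $\alpha s$, so $C_M$ is a cluster.

*A cluster contains no guard.* Let $C$ be any cluster. If $|C|\le h$, some layer is disjoint from $C$. That layer has a guard of kind (a) adjacent to all of $C$, which is impossible. Hence $|C|>h$, and so $(\beta-\alpha)|C|>1$.

Suppose that $C$ contains a guard, and take one from the highest layer $\ell$ that $C$ meets. Another copy of it lying outside $C$ would have at least $\beta|C|-1>\alpha|C|$ neighbors in $C$. So all $w_\ell$ copies lie in $C$. But each has at most $n_{\ell-1}+1<\beta w_\ell\le\beta|C|$ neighbors in $C$, a contradiction.

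*A cluster has one vertex of each type.* We now know that every guarded set contains at most $\alpha|C|$ vertices of $C$. By cyclic symmetry, the sets of kind (b) contain exactly $\alpha|C|$ on average. Hence each contains exactly that many.

Varying $j$ while keeping $J$ fixed shows that all types outside $J$ occur equally often in $C$. Any two consecutive types lie outside some $J$. So every type occurs exactly $|C|/s$ times.

A member of type $j$ has neighbors in $C$ only among the types in $j+\Delta$. These types contain exactly $\beta|C|$ members, so it is adjacent to all of them. If $(j,x)$ and $(j,x')$ both lie in $C$, it follows that $x-x'$ is orthogonal to $p_i$ for every $i\in j+\Delta$. Since $|\Delta|>\alpha s$, we get $x=x'$. Thus $|C|=s$.

*A cluster gives a solution.* The values of $C$ form an assignment. If it violated a constraint, the corresponding guard of kind (c) would have $\alpha s+1$ neighbors in $C$. □

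### 7.2. From Clusters to Constraints

**Lemma 7.2.** *Deciding whether an $n$-vertex graph has a cluster of size $s$ reduces in time $2^sn^{O(1)}$ to Hitting Set with budget $s$.*

**Proof.** Take the ground set $[s]\times V$ and include each set $\{i\}\times V$ in the family. A hitting set within budget then has the form $\{(i,x_i):i\in[s]\}$.

To forbid the event that $x_i\in A_i$ for all $i$, include the set $\{(i,v):v\notin A_i\}$. For every $v\in V$ we forbid the following events, each of which has this form:

- $x_i=x_j=v$, for each pair $i\ne j$;
- $x_i=v$ and $x_j\notin\Gamma(v)$ for all $j\in J$, for each $i$ and each $J\subseteq[s]\setminus\{i\}$ with $|J|>(1-\beta)s$;
- no $x_j$ equals $v$, and $x_j\in\Gamma(v)$ for all $j\in J$, for each $J\subseteq[s]$ with $|J|>\alpha s$.

The surviving tuples are exactly the orderings of clusters of size $s$. □

### 7.3. Completeness

**Theorem 7.3.** *Fix rational numbers $0<\alpha<\beta\le1$.*

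1. *Deciding whether a graph has an $(\alpha,\beta)$-cluster is LOGSNP-hard.*
2. *Deciding whether it has one of a given size $s\le\log_2n$ is LOGSNP-complete.*
3. *Deciding whether it has one of a given size $s$ is W[2]-complete in the parameter $s$.*

**Proof.** A Hitting Set instance with ground set $U$ and budget $k\ge1$ is a constraint system. Each $\Sigma_i$ equals $U$, and each set $T$ gives the constraint $(T,\dots,T)$.

Take $d=2k$, and let $q$ be the least power of two exceeding $\max(1/\alpha,|U|^{1/k})$. Then $q^{d-i+1}\ge|U|$ for $i\le k$, while $q^d\le(2/\alpha)^{2k}|U|^2$. Lemma 7.1 therefore gives a reduction with $s=O(k)$, running in time $2^{O(k)}$ times a polynomial in the input length. This is polynomial when $k$ is logarithmic.

This proves part 1 and the hardness in part 3. For the hardness in part 2, add $2^s$ isolated vertices. None of them lies in a cluster of size $s$, because $\beta s>1$. Membership in parts 2 and 3 follows from Lemma 7.2. □

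With $q$ held fixed, the reduction uses almost every entry of the matrix, and so it preserves the leading constant.

**Corollary 7.4.** *Let $q>1/\alpha$ be a fixed prime power and let $c>0$. Suppose that the existence of an $(\alpha,\beta)$-cluster can be decided in time $\exp(c\ln^2n/(2\ln q))$. Then satisfiability of CNF formulas with $\nu$ variables and $2^{o(\sqrt\nu)}$ clauses, of arbitrary width, can be decided in time $2^{(c+o(1))\nu}$.*

**Proof.** Let $d$ be least with $\sum_{i=1}^d\lfloor i\log_2q\rfloor\ge\nu$. Split the Boolean variables into $k=d$ blocks, the $i$th of size at most $\lfloor(d-i+1)\log_2q\rfloor$. Let $\Sigma_i$ be the set of assignments to block $i$. Each clause becomes one constraint.

Lemma 7.1 runs in time $2^{O(\sqrt\nu)}$ and produces a graph with $\ln n=(1+o(1))d\ln q$. Hence
$$\frac{\ln^2n}{2\ln q}=(1+o(1))\frac{d^2\ln q}{2}=(1+o(1))\,\nu\ln2.\qquad\square$$

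For $\beta=1$, Algorithm 1 achieves every $c>\ln q/\ln(1/\alpha)$, and this ratio tends to one as $\alpha\downarrow1/q$. Reducing its exponent by a fixed factor throughout that range, even just to decide whether a cluster exists, would give an exponential improvement over exhaustive search for these formulas.

## 8. Summary and Future Work

We bounded the number of $(\alpha,\beta)$-clusters by a relative entropy and showed that the leading constant is sharp in two limiting regimes. For clusters that are cliques, we found the exact value of $\alpha$ above which a hereditary class allows $n^{\Omega(\log n)}$ of them. We also showed that deciding whether there is a cluster of a given size is equivalent to Hitting Set.

The value of $c(\alpha,\beta)$ away from those limits remains open, including at $\alpha=1/q$ and $\beta=1$. Our construction depends on finite fields, and we do not know whether the true exponent does.

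Below the threshold of Theorem 6.3, our argument gives only $n^{o(\log n)}$ clusters and supplies no algorithm. It is natural to ask whether the number is in fact polynomial, and whether the clusters can be listed in polynomial time. For $\beta<1$ the condition on the coloring number is only shown to be necessary, and an exact criterion is missing.

Finally, we do not know whether the existence problem with no size bound lies in LOGSNP. Nor do we know whether it remains LOGSNP-hard when the thresholds may be relaxed by a constant.

## References

[Alekseev 93] V. E. Alekseev. "On the Entropy Values of Hereditary Classes of Graphs." *Discrete Mathematics and Applications* 3 (1993), 191–199.

[Alweiss et al. 21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. "Improved Bounds for the Sunflower Lemma." *Annals of Mathematics* 194 (2021), 795–815.

[Arora et al. 12] S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck. "Finding Overlapping Communities in Social Networks: Toward a Rigorous Approach." In *Proceedings of EC 2012*, pp. 37–54.

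[Balas and Yu 89] E. Balas and C. S. Yu. "On Graphs with Polynomially Solvable Maximum-Weight Clique Problem." *Networks* 19 (1989), 247–253.

[Balcan et al. 13] M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, and S.-H. Teng. "Finding Endogenously Formed Communities." In *Proceedings of SODA 2013*, pp. 767–783.

[Blom 85] R. Blom. "An Optimal Class of Symmetric Key Generation Systems." In *EUROCRYPT 84*, Lecture Notes in Computer Science 209, pp. 335–338. Springer, 1985.

[Bollobás and Thomason 97] B. Bollobás and A. Thomason. "Hereditary and Monotone Properties of Graphs." In *The Mathematics of Paul Erdős II*, pp. 70–78. Springer, 1997.

[Downey and Fellows 99] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

[Erdős and Stone 46] P. Erdős and A. H. Stone. "On the Structure of Linear Graphs." *Bulletin of the American Mathematical Society* 52 (1946), 1087–1091.

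[Flum et al. 06] J. Flum, M. Grohe, and M. Weyer. "Bounded Fixed-Parameter Tractability and $\log^2n$ Nondeterministic Bits." *Journal of Computer and System Sciences* 72 (2006), 34–71.

[Lovász 12] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[Mishra et al. 08] N. Mishra, R. Schreiber, I. Stanton, and R. E. Tarjan. "Finding Strongly Knit Clusters in Social Networks." *Internet Mathematics* 5:1–2 (2008), 153–172.

[MIT Hardness Group 26] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. "ETH is Dead, Long Live SH." arXiv:2611.02650, 2026.

[Papadimitriou and Yannakakis 96] C. H. Papadimitriou and M. Yannakakis. "On Limited Nondeterminism and the Complexity of the V-C Dimension." *Journal of Computer and System Sciences* 53 (1996), 161–170.

[Raghavendra and Tan 12] P. Raghavendra and N. Tan. "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies." In *Proceedings of SODA 2012*, pp. 373–387.

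[Rubinstein 17] A. Rubinstein. "Detecting Communities Is Hard (and Counting Them Is Even Harder)." In *Proceedings of ITCS 2017*. arXiv:1611.08326.
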